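# A Square-Root Law for Multi-Objective Learning via Generalized Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-objective reinforcement learning agent that has learned a set of policies can handle a new preference in two ways. It can run the best policy in the set, or it can combine all of them via Generalized Policy Improvement (GPI). We determine how many policies GPI saves. With $m$ objectives, the first approach needs $\Theta(\epsilon^{-(m-1)/2})$ policies to bring its expected utility within $\epsilon$ of optimal. We prove that in the worst case GPI needs just as many. Our main result is that this worst case is fragile. In every finite problem whose rewards carry a small random perturbation, GPI needs only $\tilde O(\epsilon^{-(m-1)/4})$ policies, however many states there are. The reason is that its loss is of fourth order in the spacing of the training preferences, whereas the standard bound is of first order. We show that no method for selecting policies can improve this exponent. In acyclic tasks, it is attained by optimal policies for a grid of preferences. In general tasks, we attain it by storing deliberately suboptimal policies, and we prove that with two objectives no subset of the convex coverage set can do as well.

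## 1 Introduction

In multi-objective reinforcement learning (MORL), an agent receives $m$ rewards, and a user chooses how to weight them. The standard solution concept is a *convex coverage set* (CCS), which contains an optimal policy for every weight vector [20]. Each policy has to be trained, evaluated and stored, so the number of policies largely determines what a solution costs.

Generalized Policy Improvement (GPI) [5] offers a way to use fewer policies. At each state, it takes the action that looks best under any stored policy. Alegre et al. [1] build their GPI-LS and GPI-PD algorithms on this operation, and they report expected utility both for the best stored policy and for the GPI policy.

Existing theory does not say how far apart these two quantities should be. If the training weights have spacing $\delta$, the bound of Barreto et al. [5], which appears as Theorem 3.6 in [1], gives a loss of $O(\delta)$. This corresponds to $O(\epsilon^{-(m-1)})$ policies. Convex geometry lowers the count to $O(\epsilon^{-(m-1)/2})$ [9], but it does so without using GPI. To our knowledge, no general rate has been proved for GPI that the best stored policy does not also achieve.

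In this paper, we prove such a rate and show that it is optimal. We work in the framework of smoothed analysis [21]: the task is arbitrary, and each of its rewards is then perturbed once by independent noise of scale $\sigma$. We show that **(i)** GPI can achieve loss $O(\delta^4)$ at every preference, in expectation over the perturbation; **(ii)** no choice of policies gives a better exponent, and without the perturbation GPI does not improve the exponent at all; and **(iii)** the best policies to store for GPI need not belong to the CCS.

The following table gives the number of policies needed for expected utility within $\epsilon$ of optimal. The discount factor, $m$ and $\sigma$ are fixed. The tilde hides powers of $\log(1/\epsilon)$ and of $\min\{|\mathcal A|,\log|\mathcal S|\}$.

| | Best stored policy | GPI |
|---|---|---|
| Worst case | $\Theta(\epsilon^{-(m-1)/2})$ | $\Theta(\epsilon^{-(m-1)/2})$ |
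| Perturbed rewards | $\Theta(\epsilon^{-(m-1)/2})$ | $\tilde\Theta(\epsilon^{-(m-1)/4})$ |

In summary, GPI takes the square root of the number of policies. It also needs their action values only to accuracy of order $\sqrt\epsilon$. We assume nothing about smoothness or mixing of the dynamics.

## 2 Background

In this section, we fix notation and state the known results that we use.

### 2.1 Multi-Objective Reinforcement Learning

A multi-objective Markov decision process (MOMDP) consists of finite state and action sets $\mathcal S$ and $\mathcal A$, a transition kernel $p$, reward vectors $\mathbf r(s,a)\in\mathbb R^m$, an initial distribution $\mu$, and a discount factor $\gamma<1$. The available actions may depend on the state. Episodes may end, so $p(\cdot|s,a)$ may have total mass below one. We write
$$H=1/(1-\gamma),\qquad d=m-1\ge1 .$$
A MOMDP is *acyclic* if no episode can visit a state twice. This includes finite-horizon tasks whose state records the time step.

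Weight vectors lie in the probability simplex $\mathcal W\subset\mathbb R^m$. For $w\in\mathcal W$, let $v^\pi_w(s)$ and $q^\pi_w(s,a)=w\cdot\mathbf q^\pi(s,a)$ be the value functions of a stationary policy $\pi$ under the reward $w\cdot\mathbf r$. A star denotes optimal values, and $v^\pi_w(\mu)$ is the value under $\mu$. The *gap* of a state-action pair $z=(s,a)$ is
$$g_w(z)=v^*_w(s)-q^*_w(s,a).$$

Write $s_z$ for the state of $z$, and $\omega^\pi_s(z)$ for the expected discounted number of times that $\pi$, started at $s$, plays $z$. The performance difference identity [14] states that
$$v^\pi_w(s)-v^{\pi'}_w(s)=\sum_z\omega^\pi_s(z)\big(q^{\pi'}_w(z)-v^{\pi'}_w(s_z)\big).\tag{1}$$

The utility loss of the best policy in a set $\Pi$ is
$$L^{\rm best}(w)=v^*_w(\mu)-\max_{\pi\in\Pi}v^\pi_w(\mu).$$
Its average over uniform $w\in\mathcal W$, denoted $\bar L^{\rm best}$, is the shortfall in the expected utility metric used in [1].

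A convex set of unit diameter in $\mathbb R^m$ lies within distance $\epsilon$ of the hull of $O_m(\epsilon^{-d/2})$ of its points [9]. Applying this to the hull of the CCS, together with Carathéodory's theorem, gives $O_m((H/\epsilon)^{d/2})$ policies with $L^{\rm best}\le\epsilon$ everywhere. This supplies the three upper bounds of that order in the table.

### 2.2 Generalized Policy Improvement

Suppose that each $\pi\in\Pi$ comes with an estimate $\tilde{\mathbf q}^\pi$ whose entries are within $\eta$ of those of $\mathbf q^\pi$. The GPI policy for $w$ is
$$\pi^{\rm GPI}(s;w)\in\arg\max_a\max_{\pi\in\Pi}\,w\cdot\tilde{\mathbf q}^\pi(s,a).$$
Theorem 1 of Barreto et al. [5] states that, for all $(s,a)$,
$$q^{\rm GPI}_w(s,a)\ge\max_{\pi\in\Pi}q^\pi_w(s,a)-2H\eta.\tag{2}$$
We write $L^{\rm GPI}(w)=v^*_w(\mu)-v^{\rm GPI}_w(\mu)$, and $\bar L^{\rm GPI}$ for its average over $\mathcal W$.

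### 2.3 Perturbed MOMDPs

Take any MOMDP with rewards $\mathbf r_0(z)\in[0,1]^m$, and let $0<\sigma\le1$. Its *$\sigma$-perturbation* has rewards
$$\mathbf r(z)=\mathbf r_0(z)+\xi(z)\mathbf 1,$$
where the $\xi(z)$ are independent logistic variables with distribution function $F(x)=1/(1+e^{-x/\sigma})$. The noise is drawn once, and all values and losses refer to the perturbed MOMDP. The Appendix treats Laplace noise and independent Gaussian noise on every objective.

Let $u,w\in\mathcal W$ satisfy $\|u-w\|_1\le\delta$. Since $(u-w)\cdot\mathbf 1=0$, we have $|(u-w)\cdot\mathbf r(z)|\le\delta/2$, whatever the noise. Hence, for every policy $\pi$,
$$|q^\pi_u-q^\pi_w|\le H\delta/2,\qquad |v^\pi_u-v^\pi_w|\le H\delta/2,\qquad |g_u-g_w|\le H\delta.\tag{3}$$

## 3 Fourth-Order Transfer via GPI

We first construct the policy set and state our main theorem (Section 3.1). We then describe the distribution of the gaps (Section 3.2) and show that the maximum in GPI can remove the most harmful near-tie (Section 3.3). Section 3.4 combines these facts.

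### 3.1 Constructing the Policy Set

**Definition 3.1.** A finite set $\mathcal M\subset\mathcal W$ is a *$\delta$-grid* if every $w\in\mathcal W$ is a convex combination of elements $u\in\mathcal M$ with $\|u-w\|_1\le\delta$.

For $n=\lceil m/\delta\rceil$, the weight vectors with entries in $\frac1n\mathbb Z$ form a $\delta$-grid. To see this, add a common uniform variable on $[0,1)$ to the partial sums of $nw$ and round them down. Their differences, divided by $n$, form a grid point with mean $w$ whose entries are within $1/n$ of those of $w$. For $\delta\le1/2$, this grid has $\binom{n+d}{d}\le(9/\delta)^d$ points.

> **Algorithm 1: Plain and Hedged Policy Sets**
>
> **Input:** a $\delta$-grid $\mathcal M$ with $\delta\le1/2$, and an accuracy $0\le\eta\le H\delta$.
>
> 1. Start with $\Pi=\emptyset$. For each $u\in\mathcal M$, apply the chosen variant.
>    - **Plain:** add a deterministic policy $\pi_u$ with $v^{\pi_u}_u(s)\ge v^*_u(s)-\eta$ for all $s$.
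>    - **Hedged:** find action sets satisfying
>    $$\{a:g_u(s,a)\le H\delta\}\subseteq C_u(s)\subseteq\{a:g_u(s,a)\le2H\delta\}.$$
>    Add $\lceil7\ln(1/\delta)\rceil$ deterministic policies, each obtained by drawing $\pi(s)$ uniformly from $C_u(s)$. All draws are independent.
> 2. Estimate $\mathbf q^\pi$ to entrywise accuracy $\eta$ for each $\pi\in\Pi$.

The plain variant is the usual practice of training one policy per weight vector. The hedged variant stores several ways of breaking near-ties. Its sets $C_u(s)$ can be read off any estimate of $q^*_u$ with error at most $H\delta/4$.

**Theorem 3.2.** *Run Algorithm 1 on the $\sigma$-perturbation of any MOMDP, and let*
$$\lambda=\frac1\sigma\min\Big\{|\mathcal A|,\ 2\ln\frac{|\mathcal S|}{\delta^3}\Big\}.$$
*There is an absolute constant $C$ such that the following hold for every $w\in\mathcal W$ and every $\mu$.*

*(a) The hedged set satisfies*
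$$\mathbb E\,L^{\rm GPI}(w)\le C\big(H^9\lambda^3\delta^4+H^3\lambda\eta^2\big).$$

*(b) If the MOMDP is acyclic, the plain set satisfies the same bound.*

*(c) In every MOMDP, the plain set satisfies* $\mathbb E\,L^{\rm GPI}(w)\le C\big(H^7\lambda^2\delta^3+H^3\lambda\eta^2\big)$.

The expectation is over the perturbation and the algorithm's draws. The grid, the policies $\pi_u$, the sets $C_u(s)$ and the estimation errors may depend on the perturbation in any way. The bounds also remain valid if further policies, evaluated to accuracy $\eta$, are added to $\Pi$.

Choosing $\delta$ and $\eta$ so that each term is at most $\epsilon/2$ gives the following.

**Corollary 3.3.** *Fix $m$, $\gamma$, $\sigma$ and $|\mathcal A|$. For any number of states, a hedged set of $O(\epsilon^{-(m-1)/4}\log(1/\epsilon))$ policies, evaluated to accuracy $\Theta(\sqrt\epsilon)$, gives $\mathbb E\,L^{\rm GPI}(w)\le\epsilon$ for every $w$. A plain set achieves this with $O(\epsilon^{-(m-1)/4})$ policies in acyclic MOMDPs, and with $O(\epsilon^{-(m-1)/3})$ policies in general.*

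Intuitively, a policy trained near $w$ errs only at near-ties. These have probability $O(\delta)$ and cost $O(\delta)$, so its action values are wrong by $O(\delta^2)$ on average. GPI is misled only when the gap at its current state is smaller than this error, which squares the error.

The difficulty is that we need the mean of the squared error. A single near-tie at a frequently visited state causes an error of order $\delta$ with probability of order $\delta$, and so contributes $\delta^3$. We will show that the maximum over policies removes this contribution.

### 3.2 Independence of the Gaps

For the rest of Section 3, we fix $w$ and omit it from subscripts. The following lemma uses a conditioning argument of Dyer, Frieze and McDiarmid [11].

**Lemma 3.4.** *Almost surely, exactly one policy $\pi^*$ is optimal for $w$ at all states. Let $\mathcal Z$ be the set of pairs that $\pi^*$ does not play, and let $\mathcal F$ record $\pi^*$ and the noise on the pairs that it does play.*

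*Given $\mathcal F$, the gaps $g(z)$, $z\in\mathcal Z$, are independent. Moreover, there are $\mathcal F$-measurable numbers $\lambda_z$ such that*
$$\Pr(g(z)\le t\mid\mathcal F)\le\lambda_zt\qquad(0\le t\le\sigma),\tag{4}$$
*and, with probability at least $1-\delta^3$,*
$$\sum_{z\in\mathcal Z:\,s_z=s}\lambda_z\le\lambda\qquad\text{for all }s.\tag{5}$$

*Proof.* For a deterministic policy $\pi$ and a pair $z$ that it does not play, put
$$c^\pi(z)=v^\pi(s_z)-w\cdot\mathbf r_0(z)-\gamma\sum_{s'}p(s'|z)v^\pi(s').$$
This threshold depends only on the noise on the pairs played by $\pi$. Almost surely, therefore, $\xi(z)\ne c^\pi(z)$ for all such $\pi$ and $z$. By the Bellman optimality equation, $\pi$ is then optimal exactly when $\xi(z)<c^\pi(z)$ for all these $z$. In that case all their gaps are positive, which proves uniqueness.

Once the noise on the pairs of $\pi$ is fixed, the event $\{\pi^*=\pi\}$ constrains each remaining noise variable separately. Given $\mathcal F$, these variables are thus independent, and $\xi(z)$ has law $F$ conditioned to lie below $c(z):=c^{\pi^*}(z)$. Since $g(z)=c(z)-\xi(z)$, direct calculation gives
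$$\Pr(g(z)\le t\mid\mathcal F)=1-\frac{F(c(z)-t)}{F(c(z))}\le\min\Big\{\frac t\sigma,\ (e^{t/\sigma}-1)\big(1-F(c(z))\big)\Big\}.$$
If $\lambda=|\mathcal A|/\sigma$, take $\lambda_z=1/\sigma$, and (5) always holds. Otherwise take $\lambda_z=2(1-F(c(z)))/\sigma$. This satisfies (4), and it remains to check (5).

Fix $s$ and condition only on the noise at all other states. Let $V_x$ be the optimal value function when reaching $s$ ends the episode with payoff $x$, so that $V_x(s)=x$. Define
$$c_a(x)=x-w\cdot\mathbf r_0(s,a)-\gamma\sum_{s'}p(s'|s,a)V_x(s').$$
Since $V_x$ is 1-Lipschitz in $x$, each $c_a$ is continuous and strictly increasing. At $x=v^*(s)$ we have $V_x=v^*$. So $c_a(v^*(s))=c(s,a)$ for $(s,a)\in\mathcal Z$, and the Bellman equation at $s$ reads $\max_a\big(\xi(s,a)-c_a(v^*(s))\big)=0$.

It follows that $v^*(s)\le x$ exactly when $\xi(s,a)\le c_a(x)$ for all $a$. Hence $G(x)=\prod_aF(c_a(x))$ is the continuous distribution function of $v^*(s)$, and $-\ln G(v^*(s))$ is a standard exponential variable. This variable is at least $\sum_{a\ne\pi^*(s)}(1-F(c(s,a)))$. The sum therefore exceeds $\ln(|\mathcal S|/\delta^3)$ with probability at most $\delta^3/|\mathcal S|$. A union bound over $s$ proves (5). $\square$

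### 3.3 Removing Near-Ties via GPI

Let $\rho=3H\delta$. We call $z\in\mathcal Z$ a *near-tie* if $g(z)\le\rho$, and we write $\mathcal O$ for the set of near-ties. A deterministic policy is *local* if every pair of $\mathcal Z$ that it plays is a near-tie. By (1), a local policy satisfies $v^*-v^\pi\le H\rho$ at every state.

By (3), all policies that Algorithm 1 creates for a weight $u$ with $\|u-w\|_1\le\delta$ are local. For such $u$, (3) also gives $\pi^*(s)\in C_u(s)$ at every state.

We measure the importance of a state $x$ by the discounted hitting probability $\mathbb E[\gamma^T]$, where $T$ is the time of the first visit to $x$ and $\gamma^\infty=0$. We need three versions:

- $h_\mu(x)$ is for $\pi^*$ started from $\mu$, counting visits at times $T\ge0$.
- $h_s(x)$ is for $\pi^*$ started from $s$, counting visits at times $T\ge1$.
- $h_y(x)$, for $y\in\mathcal Z$, is for the policy that plays $y$ at $s_y$ and follows $\pi^*$ elsewhere. It starts from $s_y$ and counts visits at times $T\ge1$.

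Each of these functions is $\mathcal F$-measurable and takes values in $[0,1]$. Each also satisfies $\sum_xh(x)\le H$, because different states are first visited at different times. For a pair $z$, we write $h(z)=h(s_z)$.

A deterministic policy $\pi$ follows the same trajectory as $\pi^*$ until it first plays a pair of $\mathcal Z$. Stopping at that time gives
$$v^*(\mu)-v^\pi(\mu)\le\sum_{z\in\mathcal Z\text{ played by }\pi}h_\mu(z)\big(v^*(s_z)-v^\pi(s_z)\big),\tag{6}$$
$$v^*(s)-q^\pi(s,\pi^*(s))\le\sum_{z\in\mathcal Z\text{ played by }\pi}h_s(z)\big(v^*(s_z)-v^\pi(s_z)\big).\tag{7}$$

The next lemma shows that a hedged set is likely to avoid any two given pairs, and that a plain set can neutralize any one.

**Lemma 3.5.** *Fix the perturbed MOMDP.*

*(a) Let $y,z\in\mathcal Z$. With probability at least $1-\delta^2$ over the algorithm's draws, the hedged set contains a local policy that plays neither $y$ nor $z$.*

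*(b) Let $y\in\mathcal Z$. The plain set contains a local policy $\pi$ that either does not play $y$ or satisfies*
$$v^*(s_y)-v^\pi(s_y)\le\eta+H\rho\min\Big\{1,\sum_{z\in\mathcal O\setminus\{y\}}h_y(z)\Big\}.$$

*Proof.* (a) Take $u\in\mathcal M$ within distance $\delta$ of $w$. Every set $C_u(s)$ contains $\pi^*(s)$. So a policy drawn for $u$ avoids both pairs with probability at least $1/4$ if their states differ, and at least $1/3$ otherwise. All draws fail with probability at most $(3/4)^{7\ln(1/\delta)}\le\delta^2$.

(b) For $u\in\mathcal W$ and $z\in\mathcal Z$, define
$$\alpha_u(z)=q^{\pi^*}_u(z)-v^{\pi^*}_u(s_z)+g(z).$$
This is affine in $u$ and vanishes at $u=w$. By Definition 3.1, some $u\in\mathcal M$ within distance $\delta$ of $w$ therefore has $\alpha_u(y)\le0$. By (3), $|\alpha_u(z)|\le\rho$ for all $z$.

Let $\pi=\pi_u$, suppose that it plays $y$, and write $\omega=\omega^\pi_{s_y}$. Since $\pi$ is $\eta$-optimal for $u$, identity (1) at weight $u$ gives
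$$-\eta\le v^\pi_u(s_y)-v^{\pi^*}_u(s_y)=\sum_{z\in\mathcal O}\omega(z)\big(\alpha_u(z)-g(z)\big).$$
Applying (1) at weight $w$, we obtain
$$v^*(s_y)-v^\pi(s_y)=\sum_{z\in\mathcal O}\omega(z)g(z)\le\eta+\rho\sum_{z\in\mathcal O\setminus\{y\}}\omega(z).$$
Let $T\ge1$ be the first time that $\pi$ plays a pair of $\mathcal O\setminus\{y\}$. The last sum is at most $H\,\mathbb E[\gamma^T]$. Before time $T$, $\pi$ agrees with the policy that defines $h_y$. Hence $\mathbb E[\gamma^T]\le\min\{1,\sum_{z\in\mathcal O\setminus\{y\}}h_y(z)\}$. $\square$

### 3.4 Bounding the Utility Loss

*Proof of Theorem 3.2.* Let $\theta=H\lambda\rho$. Since $\lambda\ge1/\sigma\ge1$, we have $\theta\ge\delta$. Up to absolute constants, the first term of the claimed bound is $H^2\rho\theta^3$ in (a) and (b), and $H^2\rho\theta^2$ in (c).

*Step 1: the loss at one state.* Define
$$\ell(s)=v^*(s)-v^{\rm GPI}(s),\qquad e(s)=\min_{\pi\in\Pi}\big(v^*(s)-q^\pi(s,\pi^*(s))\big).$$
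Suppose that GPI plays $z=(s,a)$. Then $\max_\pi q^\pi(s,a)\ge\max_\pi q^\pi(s,\pi^*(s))-2\eta$. Together with (2) and $v^{\rm GPI}(s)\le q^*(z)$, this gives
$$g(z)\le\ell(s)\le e(s)+4H\eta.\tag{8}$$
The set $\Pi$ contains a local policy, so $e(s)\le H\rho$. As $\eta\le\rho/3$, we always have $\ell(s)\le3H\rho$.

This proves the theorem when $\theta>1/3$. It also shows that the event on which (5) fails contributes at most $3H\rho\delta^3\le3H\rho\theta^3$. From now on, assume $\theta\le1/3$, so that $3H\rho\le\sigma$. All expectations below are conditional on a value of $\mathcal F$ for which (5) holds.

*Step 2: reduction to a second moment.* Applying (6) to the GPI policy gives
$$L^{\rm GPI}(w)\le\sum_{z\in\mathcal Z}h_\mu(z)\,\ell(s_z)\,\mathbb 1[\text{GPI plays }z].\tag{9}$$
Suppose that for each $z$ we have a variable $W_z\ge0$, determined by the gaps *other than* $g(z)$, such that
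$$e(s_z)\le\eta+H\rho W_z.\tag{10}$$
Put $B_z=\min\{3H\rho,\ H\rho W_z+5H\eta\}$. By (8),
$$\ell(s_z)\,\mathbb 1[\text{GPI plays }z]\le B_z\,\mathbb 1[g(z)\le B_z].$$
By Lemma 3.4, $B_z$ is independent of $g(z)$, so the right side has expectation at most $\lambda_z\mathbb E B_z^2$. Since $\sum_zh_\mu(z)\lambda_z\le H\lambda$, we conclude that
$$\mathbb E\,L^{\rm GPI}(w)\le2H^2\rho\,\theta\,\max_z\mathbb EW_z^2+50H^3\lambda\eta^2.\tag{11}$$

*Step 3: discarding the largest term.* Fix $z$, and write $s=s_z$ and $\mathcal O_z=\mathcal O\setminus\{z\}$. Let $y$ be the element of $\mathcal O_z$ with the largest value of $h_s$, breaking ties in a fixed order. Define
$$X=\sum_{z'\in\mathcal O_z\setminus\{y\}}h_s(z'),\qquad Y=h_s(y)\min\Big\{1,\sum_{z'\in\mathcal O_z\setminus\{y\}}h_y(z')\Big\}.$$
If $\mathcal O_z$ is empty, set $y=z$ and $X=Y=0$. Neither $X$ nor $Y$ depends on $g(z)$.

In the expansion of $X^2$, each diagonal term $h_s(z')^2$ is at most $h_s(z')h_s(y)$. Also $Y^2\le Y$. Summing over ordered pairs of *distinct* elements of $\mathcal O_z$, we therefore have
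$$X^2\le\sum_{z'\ne z''}h_s(z')h_s(z''),\qquad Y^2\le\sum_{z'\ne z''}h_s(z')h_{z'}(z'').$$
Distinct pairs are near-ties independently. By (4) and (5), each of our hitting functions satisfies
$$\sum_{z'\in\mathcal Z}h(z')\Pr(z'\in\mathcal O)\le H\lambda\rho=\theta.\tag{12}$$
It follows that
$$\mathbb EX^2\le\theta^2,\qquad\mathbb EY^2\le\theta^2.\tag{13}$$

*Step 4: part (a).* Let $E_z$ be the event that no local policy in $\Pi$ avoids both $y$ and $z$. Outside $E_z$, inequality (7) gives (10) with $W_z=X$. By Step 2 and (13), the terms of (9) for which $E_z$ does not occur have total expectation at most $2H^2\rho\theta^3+50H^3\lambda\eta^2$.

By Lemma 3.5(a), $E_z$ has probability at most $\delta^2\le\theta^2$, even given all the noise. By (8), the remaining terms have total expectation at most
$$\sum_zh_\mu(z)\cdot3H\rho\cdot\Pr(g(z)\le3H\rho)\cdot\theta^2\le9H^2\rho\theta^3.$$

*Step 5: part (b).* In an acyclic MOMDP, $h_s(z)=0$ and $h_s(y)h_y(z)=0$, since otherwise some episode could return to $s$. Apply (7) to the policy that Lemma 3.5(b) provides for $y$. All terms involving $z$ vanish, and we obtain (10) with $W_z=X+Y$. By (13), $\mathbb EW_z^2\le4\theta^2$, and (11) gives the claim.

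*Step 6: part (c).* Apply (7) to the policy that Lemma 3.5(b) provides for $z$ itself. Together with $e(s)\le H\rho$, this gives (10) with
$$W_z=\min\Big\{1,\sum_{z'\in\mathcal O_z}\big(h_s(z')+h_z(z')\big)\Big\}.$$
By (12), $\mathbb EW_z^2\le\mathbb EW_z\le2\theta$, and (11) gives the claim. $\square$

## 4 Limits of GPI

We now prove lower bounds. Throughout this section, $\gamma\in[1/2,1)$ and action values are exact. The policy set may be chosen with full knowledge of the perturbed MOMDP, so the bounds apply to every scheme for prioritizing weight vectors.

### 4.1 Arbitrary Policy Sets

**Theorem 4.1.** *For every $m\ge2$ there is $c>0$ such that the following hold for all $N\ge1$.*

*(a) For every $\sigma\in(0,1]$, there is an acyclic MOMDP with two actions per state whose $\sigma$-perturbation has the following property with probability at least $0.99$. Every set of at most $N$ policies satisfies*
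$$\bar L^{\rm best}\ge cN^{-2/d}\qquad\text{and}\qquad\bar L^{\rm GPI}\ge cN^{-4/d}.$$

*(b) There is an unperturbed acyclic MOMDP with $O_m(N^2)$ states and actions in which every set of at most $N$ policies satisfies $\bar L^{\rm GPI}\ge cN^{-2/d}$.*

*Proof.* Both constructions contain *leaf* states $(i,j)$, for $1\le i\le d$ and $1\le j\le J$. At leaf $(i,j)$, one action pays the unit vector $\mathbf e_i$ and the other pays $(j/J)\mathbf 1$. The episode then ends. Each initial state has an action *go*, which leads to a uniformly random leaf with probability $1/(2\gamma)$ and otherwise ends the episode.

*The value of the leaves.* Excluding its immediate reward, the optimal value of *go* is
$$f_J(w)=\frac1{2dJ}\sum_{i,j}\max\{w_i+\xi_{ij},\ j/J+\xi'_{ij}\},$$
where the noise is zero in (b). Let $\tau=U+\xi'-\xi$, where $U$ is uniform on $[0,1]$ and $\xi,\xi'$ are noise variables, all independent. The functions $f_J$ are uniformly Lipschitz. By the law of large numbers, they converge uniformly, in probability, to
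$$f(w)=\frac1{2d}\sum_{i=1}^d\varphi(w_i),\qquad\varphi(x)=\mathbb E\max\{x+\xi,\ U+\xi'\}=\mathbb E\max\{x,\tau\}.$$

The second derivative of $\varphi$ is the density of $\tau$. By the symmetry of $\xi'-\xi$, this density is at least $\Pr(0\le\xi'-\xi\le1/2)\ge c_0$ on $[0,1]$, for an absolute constant $c_0>0$. Also, $\mathbb E\max\{\xi,\xi'\}\le\sigma\le1$, so $1/2\le\varphi\le2$ on $[0,1]$. Thus $1/4\le f\le1$, and $f$ is strongly convex in $(w_1,\dots,w_d)$ with modulus $c_0/(2d)$.

*Approximation by $N$ policies.* Let $t=c_1N^{-2/d}$, where $c_1\le1/10$ depends only on $m$, and suppose that $|f_J-f|\le t/4$ everywhere. Under a fixed policy $\pi$, the continuation value of *go* is an affine function $f^\pi\le f_J$.

The function $f-f^\pi$ is at least $-t/4$ everywhere and at most $5t/4$ on the set $\{f_J-f^\pi\le t\}$. Applying strong convexity at the midpoint of two points of this set shows that its diameter is at most $\sqrt{24dt/c_0}$. Its volume is therefore $O_m(t^{d/2})$. If $c_1$ is small enough, $N$ such sets cover at most half of $\mathcal W$. So for at least half of all $w$,
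$$\max_{\pi\in\Pi}f^\pi(w)<f_J(w)-t.\tag{14}$$

*Part (a).* Let $\mu$ be uniform over initial states $k=1,\dots,J$. At state $k$, *go* pays zero, and a second action, *stop*, pays $(k/J)\mathbf 1$ and ends the episode. Let $\tau_k$ be the perturbed scalar reward of *stop* minus that of *go*.

The empirical distribution function of the $\tau_k$ converges uniformly, in probability, to that of $\tau$. For large $J$, two properties then hold together with probability at least $0.99$. First, $|f_J-f|\le t/4$. Second, every interval $I\subseteq[0,1]$ of length at least $t/4$ contains at least a fraction $c_0|I|/2$ of the $\tau_k$. Fix $w$ satisfying (14).

At a state with $\tau_k\in[f(w)-3t/4,\ f(w)-t/2]$, GPI chooses *stop* and loses at least $t/4$. Hence $L^{\rm GPI}(w)\ge c_0t^2/32$.

At a state with $\tau_k\in[0,1/8]$, we have $\tau_k\le f_J(w)-t$. Every policy in $\Pi$ loses at least $t$ there, whichever action it takes. Hence $L^{\rm best}(w)\ge c_0t/16$. Averaging over $w$ proves (a).

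*Part (b).* Without noise, $J=O(1/t)$ ensures $|f_J-f|\le t/4$. Use a single initial state, at which *go* pays $(t/3)\mathbf 1$. For each $u$ in an $\ell_1$-net of $\mathcal W$ of radius $t/3$, add an action that ends the episode. Its reward is the vector-valued continuation of *go* under a policy optimal for $u$, which lies in $[0,1]^m$. There are $O_m(t^{-d})=O_m(N^2)$ such actions.

For every $w$, the best of these actions has value in $[f_J(w)-t/3,\ f_J(w)]$. If (14) holds, GPI rates *go* below $f_J(w)-2t/3$ and rejects it. The optimal value of *go* is $f_J(w)+t/3$, so $L^{\rm GPI}(w)\ge t/3$. Averaging over $w$ proves (b). $\square$

Corollary 3.3 applies to the instances of part (a). On these instances, therefore, GPI needs only the square root, up to a constant factor, of the number of policies in the smallest $\epsilon$-CCS.

### 4.2 Subsets of the CCS

Methods such as GPI-LS aim to store optimal policies and discard dominated ones [1]. We now show that, when states can recur, this restriction can cost a polynomial factor.

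**Theorem 4.2.** *Let $m=2$ and $\sigma\in(0,1]$. There is $c>0$, depending only on $\sigma$, such that for every $N$ some two-action MOMDP has the following property. With probability at least $0.99$ over its $\sigma$-perturbation, every set of at most $N$ policies, each optimal for some weight vector, satisfies $\bar L^{\rm GPI}\ge cN^{-3}$.*

*Proof.* The MOMDP consists of $J$ disjoint copies of a component with two states, $s$ and $s'$. The distribution $\mu$ is uniform over all states, so a policy that is optimal under $\mu$ is optimal at every state.

At each state, *exit* pays zero and ends the episode. The action *pass* moves to the other state with probability $1/(2\gamma)$ and otherwise ends the episode. It pays $(1,0)$ at $s$ and $(0,1/4)$ at $s'$.

Consider one perturbed component. Measure all values at a state relative to the perturbed reward of *exit* at that state, and write $V$ for these relative values. Exiting is then worth $0$. Passing is worth $a+V(s')/2$ at $s$ and $b+V(s)/2$ at $s'$, where
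$$a=a(w)=w_1-\zeta,\qquad b=-a/4-\phi,$$
and $\zeta,\phi$ depend only on the noise. Given the noise on the two *exit* actions, $(\zeta,\phi)$ is an invertible affine function of the noise on the two *pass* actions. Its density is therefore positive and continuous, and so is bounded below on $[-1,1]\times[0,1]$.

We make two observations.

First, the optimal value at $s$ is at least $\max\{0,a\}$. The optimal value of passing at $s'$ is thus at least $b+\max\{0,a\}/2=|a|/4-\phi$. So a policy that is optimal for $u$ passes at $s'$ whenever $|a(u)|>4\phi$.

Second, under any policy that passes at $s'$, the value of passing at $s$ is a positive multiple of $a+b/2=7a/8-\phi/2$. Suppose that all stored policies pass at $s'$ and that $0<a(w)\le\phi/2$. Then GPI exits at $s$ and loses at least $a(w)$.

Now let $x=1/(4N)$, and choose for each stored policy a weight $u$ for which it is optimal. For at least half of all $w$, each of these weights satisfies $|u_1-w_1|\ge x$. Fix such a $w$, and consider the components with
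$$\phi\in[x/10,\ x/5],\qquad w_1-\zeta\in[x/40,\ x/20].$$
In these components, $|a(u)|\ge19x/20>4\phi$ for every stored policy, and $0<a(w)\le\phi/2$. Hence GPI loses at least $x/40$ at $s$.

The displayed conditions define a rectangle of area $x^2/400$ in the $(\zeta,\phi)$ plane. By the uniform law of large numbers for rectangles, if $J$ is large then with probability at least $0.99$ every such rectangle contains a fraction $\Omega_\sigma(x^2)$ of the components. Thus $\bar L^{\rm GPI}=\Omega_\sigma(x^3)$. $\square$

On the same instances, Theorem 3.2(a) gives a hedged set of at most $N$ policies with expected loss $O((\log N/N)^4)$. For two objectives, the exponent in Theorem 3.2(c) is therefore exact, and suboptimal policies are necessary to reach fourth order.

## 5 Related Work

**Guarantees for GPI.** Barreto et al. [5] proved the GPI theorem and the first-order transfer bound. Later work extends such bounds to general rewards [6], to weight-conditioned approximators [8], and to changes in the dynamics [17]. Nemecek and Parr [16] use value bounds to decide when to enlarge a policy set. Alegre et al. [1, 2] obtain optimality by constructing a CCS. Other work replaces the CCS with a smaller object, at the price of training a meta-policy [3] or planning once the preference is known [23]. Our bounds concern GPI itself, with no further training or planning.

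**Size and cost of coverage sets.** The rate $\epsilon^{-(m-1)/2}$ comes from polytope approximation [9]. Daskalakis et al. [10] compare the number of scalarized problems solved by the chord algorithm with the size of the smallest coverage set, for two objectives. Theorems 3.2 and 4.1 show that GPI can fall polynomially below that benchmark. Wang [22] determines, up to logarithms, how many simulator samples are needed to support all preferences. That algorithm plans separately for each query and does not bound the size of a policy set.

**Margins and smoothed analysis.** It is well known that a margin condition turns an estimation error into a smaller decision loss, both in classification [4] and in reinforcement learning [12, 13]. The view of policy improvement as a Newton step [18] suggests a similar squaring. Random perturbations produce margins through isolation arguments [7, 15], which Röglin and Teng [19] extended to multiple near-optimal solutions. Our conditioning on the optimal policy follows the treatment of optimal bases in [11]. What we add to these ideas is the second-moment argument of Sections 3.3 and 3.4. It uses the maximum over policies to remove the dominant near-tie, and it holds for any number of states.

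## 6 Conclusions

We determined the exponent governing how many policies GPI needs to reach a given expected utility. In particular, we showed that *(i)* it is $(m-1)/2$ in the worst case, the same as without GPI; *(ii)* it is $(m-1)/4$ when rewards are randomly perturbed; and *(iii)* attaining the smaller exponent can require policies outside the CCS.

These results have limits. The perturbation is an assumption about the environment, since an agent that adds the noise itself also changes its objective. The upper bound holds in expectation at each preference, and does not bound the expected maximum over preferences. We have not optimized the powers of $H$ and $1/\sigma$, so the gain is guaranteed only when $\epsilon$ is small relative to these parameters. It remains open whether the logarithm in Corollary 3.3 is necessary, and whether sets of optimal policies can reach the exponent $(m-1)/4$ in tasks with cycles when $m\ge3$.

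## References

[1] L. N. Alegre, A. L. C. Bazzan, D. M. Roijers, A. Nowé, and B. C. da Silva. Sample-efficient multi-objective learning via generalized policy improvement prioritization. *AAMAS*, 2023.

[2] L. N. Alegre, A. L. C. Bazzan, and B. C. da Silva. Optimistic linear support and successor features as a basis for optimal policy transfer. *ICML*, 2022.

[3] L. N. Alegre, A. L. C. Bazzan, A. Barreto, and B. C. da Silva. Constructing an optimal behavior basis for the option keyboard. *NeurIPS*, 2025.

[4] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 2007.

[5] A. Barreto et al. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.

[6] A. Barreto et al. Transfer in deep reinforcement learning using successor features and generalised policy improvement. *ICML*, 2018.

[7] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 2006.

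[8] D. Borsa et al. Universal successor features approximators. *ICLR*, 2019.

[9] E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 1975.

[10] C. Daskalakis, I. Diakonikolas, and M. Yannakakis. How good is the Chord algorithm? *SODA*, 2010. arXiv:1309.7084.

[11] M. E. Dyer, A. M. Frieze, and C. J. H. McDiarmid. On linear programs with random costs. *Mathematical Programming*, 1986.

[12] A.-m. Farahmand. Action-gap phenomenon in reinforcement learning. *NeurIPS*, 2011.

[13] Y. Hu, N. Kallus, and M. Uehara. Fast rates for the regret of offline reinforcement learning. *COLT*, 2021.

[14] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[15] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

[16] M. Nemecek and R. Parr. Policy caches with successor features. *ICML*, 2021.

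[17] E. Nikulski, Y. Habib, V. Gomez, A. Jonsson, R. Moreno-Bote, and J. Segovia-Aguas. Robust successor features. arXiv:2609.31016, 2026.

[18] M. L. Puterman and S. L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*, 1979.

[19] H. Röglin and S.-H. Teng. Smoothed analysis of multiobjective optimization. *FOCS*, 2009.

[20] D. M. Roijers, P. Vamplew, S. Whiteson, and R. Dazeley. A survey of multi-objective sequential decision-making. *Journal of Artificial Intelligence Research*, 2013.

[21] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.

[22] Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.

[23] Y. Yang. Lossless first-action menus for linear-reward planning. arXiv:2611.19795, 2026.

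## Appendix: Other Perturbations

The proof of Theorem 3.2 uses the noise distribution only through Lemma 3.4. The independence statement in that lemma holds for every continuous distribution function $F$.

**Laplace noise.** If $\ln F$ is $(1/\sigma)$-Lipschitz, then $1-F(c-t)/F(c)\le t/\sigma$ for all $c$ and all $t\ge0$. Theorem 3.2 then holds with $\lambda=|\mathcal A|/\sigma$. This covers Laplace noise of scale $\sigma$.

**Gaussian noise on every objective.** Suppose that each entry of each reward vector receives independent $\mathcal N(0,\sigma^2)$ noise. Write each noise vector as $\xi(z)\mathbf 1$ plus a remainder orthogonal to $\mathbf 1$. The two parts are independent, and $\xi(z)$ has standard deviation $\sigma_0=\sigma/\sqrt m$.

Condition on the remainders. They widen the range of the reward entries from $1$ to at most some $R\ge1$, where $\mathbb ER^4$ is polylogarithmic in $m|\mathcal S||\mathcal A|$. This replaces $\delta$ by $R\delta$ in (3), in $\rho$, and in the thresholds that define $C_u(s)$.

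Let $\Lambda=\sqrt{2\ln(|\mathcal S||\mathcal A|/\delta^3)}$. With probability at least $1-\delta^3$, every $\xi(z)$ is at least $-\Lambda\sigma_0$. Since $c(z)>\xi(z)$, the $\mathcal F$-measurable event that every threshold $c(z)$ is at least $-\Lambda\sigma_0$ has at least this probability.

For the Gaussian law, $(\ln F)'$ is decreasing, and $(\ln F)'(-x\sigma_0)\le(x+1)/\sigma_0$ for $x\ge0$. On the event above, (4) therefore holds for $t\le\sigma_0$ with $\lambda_z=(\Lambda+2)/\sigma_0$. The rest of the proof is unchanged. Hence Theorem 3.2 holds with $\lambda=|\mathcal A|/\sigma$, up to a factor polynomial in $m$ and $\log(|\mathcal S||\mathcal A|/\delta)$.
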